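# Asymptotically sharp proximal coefficients and last-iterate rates for the augmented Lagrangian method with full Jacobian decomposition and logarithmic-quadratic proximal regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian method with full Jacobian decomposition and logarithmic-quadratic proximal (LQP) regularization solves $m$-block separable convex programs over the nonnegative orthant by parallel unconstrained subproblems. Li and Yuan proved its convergence when the normalized proximal coefficients exceed $(m-1)/(1-\mu)$, where $\mu\in(0,1)$ is the logarithmic weight. We study the version with exactly solved subproblems, on solvable problems with $m\ge2$ and dual relaxation factor $\gamma\in(0,2)$. We lower the bound to $\rho/\kappa$, where $\rho=(2+\gamma)m/4-1$ is the optimal bound for quadratic regularization and $\kappa>1$ is explicit. For fixed $m$ and $\gamma$, the new bound is sharp to first order as $\mu\to0$. For monotone variational inequalities its second-order term also has the correct order. Under the new condition we prove an ergodic $O(1/t)$ rate and, without any rank assumption, an $o(1/t)$ rate for the squared residual of the last iterate. We also prove R-linear convergence under an error bound, which covers boundary and degenerate solutions.

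**2020 Mathematics Subject Classification.** 90C25, 90C33, 65K05.

**Keywords.** convex programming, augmented Lagrangian method, Jacobian decomposition, logarithmic-quadratic proximal, proximal coefficient, convergence rate.

## 1. Introduction

This paper concerns the model

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ \ x_i\in\Re^{n_i}_+,\ i=1,\dots,m\Big\},\tag{1.1}$$

with $m\ge2$, convex functions $\theta_i:\Re^{n_i}\to\Re$, matrices $A_i\in\Re^{l\times n_i}$ and $b\in\Re^l$. We suppose that (1.1) is solvable. For $\beta>0$, its augmented Lagrangian is

$$\mathcal L_\beta(x,\lambda)=\theta(x)-\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2 .$$

The full Jacobian decomposition of the augmented Lagrangian method (ALM) minimizes $\mathcal L_\beta$ in all blocks in parallel and then updates $\lambda$. It can diverge [9]. He, Xu and Yuan [11] restored convergence by adding the terms $\frac{s\beta}{2}\|A_i(x_i-x_i^k)\|^2$ with $s\ge m-1$; see also [5]. For a dual relaxation factor $\gamma\in(0,2)$, He, Ma and Yuan [10] reduced the requirement to $s>\rho$, where

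$$\rho:=\frac{2+\gamma}{4}\,m-1,\tag{1.2}$$

and showed that the factor $(2+\gamma)/4$ is optimal. Indefinite quadratic proximal terms in the ALM are also studied in [4].

Quadratic terms leave the sign constraints in the subproblems. To remove them, Li and Yuan [15] used the logarithmic-quadratic proximal (LQP) distance $d$ of Auslender, Teboulle and Ben-Tiba [1], which contains a weight $\mu\in(0,1)$. Their scheme is

$$\begin{cases}x_i^{k+1}=\operatorname{argmin}\{\mathcal L_\beta(x_1^k,\dots,x_{i-1}^k,x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k)+r_id(x_i,x_i^k)\},\quad i=1,\dots,m,\\ \lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b).\end{cases}\tag{1.3}$$

They proved global convergence and an ergodic $O(1/t)$ rate for

$$r_i>\frac{m-1}{1-\mu}\,\beta\|A_i\|^2 .\tag{1.4}$$

Their non-ergodic rate needs a small $\mu$ and a matrix $A=(A_1,\dots,A_m)$ of full column rank, in which case (1.1) has only one feasible point. Their linear rate needs strong convexity, Lipschitz gradients, full row rank of $A$ and a strictly positive solution. The later partial LQP-based method of Bai, Ma, Sun and Zhang [2] is analyzed under the same bound (1.4) for its parallel blocks, each of which is assumed to have full column rank. We know of no weaker condition than (1.4) in the literature.

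Near its center, $r_id$ has curvature $(1+\mu)r_i$, but (1.4) counts only $(1-\mu)r_i$ of it. Our first purpose is to find how much can be counted. Put

$$\eta:=\frac{2-\gamma}{2+\gamma},\qquad \kappa:=1+\frac{\mu\eta}{\eta+112\mu}\in(1,1+\mu).\tag{1.5}$$

We prove that (1.3) converges for all $\mu\in(0,1)$ and $\gamma\in(0,2)$ if the coefficients $r_i>0$ satisfy

$$r_i\ge\frac{\rho}{\kappa}\,\beta\|A_i\|^2,\qquad i=1,\dots,m.\tag{1.6}$$

Since $\rho/\kappa<\rho<m-1$, this improves on both (1.4) and the quadratic bound (1.2). The proof also applies when each $\partial\theta_i$ is replaced by a maximal monotone operator with full domain.

Condition (1.6) is close to necessary. Let $r_{\rm cvx}$ be the infimum of the numbers $r$ for which $r_i\ge r\beta\|A_i\|^2$ guarantees convergence on all solvable problems (1.1) from all starting points. Let $r_{\rm mon}$ be the same infimum for monotone operators. Clearly $r_{\rm cvx}\le r_{\rm mon}$. We show that, with some $c=c(m,\gamma)>0$,

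$$\frac{\rho\,(1+c\mu^3)}{1+\mu}\le r_{\rm cvx},\qquad \frac{\rho\,(1+c\mu^2)}{1+\mu}\le r_{\rm mon}\le\frac\rho\kappa\le\frac{\rho\,(1+112\mu^2/\eta)}{1+\mu}.\tag{1.7}$$

Thus, as $\mu\to0$, all of the curvature $1+\mu$ except $O(\mu^2)$ can be counted. The whole of it never can, even for piecewise linear objectives. We also show that $r_{\rm mon}\to m-1$ as $\gamma\to2$ for every fixed $\mu$, so (1.6) is exact for monotone operators in that limit.

Our second purpose is to remove the structural assumptions from the rates. Under (1.6) alone, the squared residual of the last iterate is $o(1/t)$. Convergence is R-linear under an error bound. This bound holds for piecewise linear-quadratic objectives, and for strongly convex objectives with Lipschitz gradients, whatever the rank of $A$ and the position of the solution.

Section 2 contains the inequalities for the LQP term on which the analysis rests, and Section 3 states the algorithm. Convergence is proved in Section 4 and the rates in Section 5. The lower bounds are constructed in Section 6, and Section 7 concludes.

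## 2. Preliminaries

Products, quotients, square roots and minima of vectors are taken componentwise. For symmetric $P$ we write $\|x\|_P^2=x^TPx$.

### 2.1. The Logarithmic-quadratic Proximal Regularization

For positive vectors $z,z'$, the LQP distance of [1] is

$$d(z',z)=\sum_j\Big[\frac12(z_j'-z_j)^2+\mu\Big(z_j^2\log\frac{z_j}{z_j'}+z_j'z_j-z_j^2\Big)\Big],$$

and $d(z',z)=+\infty$ if $z'$ is not positive. Its gradient in the first argument is

$$\nabla_1d(z',z)=(1+\mu)(z'-z)-\mu\,\frac{(z'-z)^2}{z'}.\tag{2.1}$$

An LQP step is thus a perturbed quadratic proximal step, a viewpoint found in [3]. The next lemma controls the way the perturbation changes between iterations.

**Lemma 2.1.** *Let $z_0,z_1,z_2,z_3>0$. For $j=1,2,3$, put*

$$u_j=z_j-z_{j-1},\qquad v_j=u_j^2/z_j,\qquad G_j=(\min\{z_{j-1}/z_j,4\}-1)u_j^2,$$

*and let*

$$\zeta=u_3-u_1,\qquad J=z_1z_3\Big(\frac{u_3}{z_3}-\frac{u_1}{z_1}\Big)^2,\qquad q=(z_1-z_2-z_3)_+ .$$

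*Then, for every $\alpha>0$,*

$$(v_3-v_1)(z_3-z_1)=\zeta^2-J,\tag{2.2}$$

$$2(v_3-v_2)u_3\le(u_3-u_2)^2+G_2-G_3,\tag{2.3}$$

$$2(v_3-v_2)u_3\le\alpha(u_3-u_2)^2+\alpha^{-1}(3\zeta^2+3J+q^2).\tag{2.4}$$

**Proof.** Both sides of (2.2) equal $u_1^2+u_3^2-u_1^2z_3/z_1-u_3^2z_1/z_3$. Write $\Xi=(v_3-v_2)u_3$.

By homogeneity, we may take $z_2=1$ in (2.3). With $a=z_1$ we have $u_2=1-a$, $z_3=1+u_3$ and

$$2\Xi=(u_3-u_2)^2+u_3^2-u_2^2-2u_3^2/z_3+2au_2u_3 .$$

As $\min\{1/z_3,4\}\le1/z_3$, it suffices to prove

$$u_3^2/z_3+\min\{a,4\}u_2^2-2au_2u_3\ge0.\tag{2.5}$$

If $a>4$, then $u_3>-1$ gives $2au_2u_3\le2a(a-1)\le4u_2^2$. If $a\le4$, the left side of (2.5), multiplied by $z_3$, is

$$(1-2a+2a^2)u_3^2-a(1+a)u_2u_3+au_2^2 .$$

This quadratic in $u_3$ has a positive leading coefficient and discriminant $au_2^2(a-1)^2(a-4)\le0$. Hence (2.3) holds.

For (2.4), observe that

$$\Xi=\frac{u_3(u_3^2-u_2^2)}{z_2}-\frac{u_3^4}{z_2z_3}=\frac{u_3(u_3^2-u_2^2)}{z_3}-\frac{u_2^2u_3^2}{z_2z_3}.$$

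With $\hat z=\max\{z_2,z_3\}$, this gives $\Xi\le(u_3-u_2)\xi$, where

$$\xi:=\frac{u_3(z_3-z_1)}{\hat z}=\frac{z_3}{\hat z}\,\zeta-\frac{z_1z_3}{\hat z}\Big(\frac{u_3}{z_3}-\frac{u_1}{z_1}\Big).$$

There are three cases.

- If $z_1z_3\le2\hat z^2$, then $|\xi|\le|\zeta|+\sqrt{2J}$, so $\xi^2\le3\zeta^2+3J$.
- If $z_1z_3>2\hat z^2$ and $u_3\ge0$, then $z_1>2\hat z$. Hence $u_3-u_2>0\ge\xi$ and $\Xi\le0$.
- If $z_1z_3>2\hat z^2$ and $u_3<0$, then $\hat z=z_2$ and $z_1z_3-z_3^2>z_2^2$. Hence $0\le\xi=z_1-z_3-(z_1z_3-z_3^2)/z_2\le q$.

In the second case (2.4) is immediate. In the other two it follows from Young's inequality. ∎

### 2.2. Variational Reformulation of (1.1)

Let $f=f_1\times\dots\times f_m$, where $f_i$ is maximal monotone with domain $\Re^{n_i}$. Then $f$ is locally bounded and has a closed graph [18, Chapter 12]. Put $n=\sum_in_i$ and $\Omega=\Re^n_+\times\Re^l$. For $w=(x,\lambda)$, define the natural residual

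$$e(w):=\min_{g\in f(x)}\big\|\big(\min\{x,\,g-A^T\lambda\},\ Ax-b\big)\big\|.\tag{2.6}$$

We seek a point of the closed set $\Omega^*:=\{w\mid e(w)=0\}$, which is assumed nonempty. This set consists of the Karush–Kuhn–Tucker pairs of the variational inequality for $f$ on $\{x\ge0\mid Ax=b\}$.

The *convex case* is $f_i=\partial\theta_i$. There $\Omega^*$ is the set of saddle points of (1.1), and it is nonempty because (1.1) is solvable and has polyhedral constraints.

### 2.3. Some Notations

Set

$$\varepsilon:=1+\mu-\kappa=\frac{112\mu^2}{\eta+112\mu},\qquad R:=\operatorname{diag}(r_iI_{n_i}),\qquad D:=\operatorname{diag}(A_i^TA_i),$$

$$B:=\frac{2+\gamma}{4}\beta A^TA,\qquad K:=\kappa R+\beta D,\qquad Q:=(1+\mu)R+\beta D=K+\varepsilon R,$$

$$H_x:=Q-\frac{\gamma\beta}{2}A^TA=Q-(1-\eta)B,\qquad H:=\operatorname{diag}\Big(H_x,\frac1{\gamma\beta}I_l\Big).$$

In Sections 2–5, the letters $c$ and $C$ denote positive constants that depend only on $\mu$ and $\gamma$ and may change from line to line.

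**Lemma 2.2.** *Under (1.6),*

$$0\preceq B\preceq K\preceq Q\preceq CR,\qquad H_x\succeq(\varepsilon+\eta)R\succeq\mu R.\tag{2.7}$$

*Moreover, let $W=(X,\Lambda)$ and $W^+=(X^+,\Lambda^+)$ satisfy $\Lambda^+=\Lambda-\gamma\beta AX^+$, and put $h=Q(X^+-X)+\beta A^TAX-A^T\Lambda$. Then*

$$2h^TX^+=\|W^+\|_H^2-\|W\|_H^2+\|X^+-X\|_{Q-B}^2+\eta\|X^++X\|_B^2.\tag{2.8}$$

**Proof.** Condition (1.6) gives $\rho\beta D\preceq\kappa R$. Since $A^TA\preceq mD$, we obtain $B\preceq(\rho+1)\beta D\preceq K$. Since $\rho\ge\gamma/2$, we also obtain $Q\preceq CR$. Next, $H_x\succeq\varepsilon R+\eta K\succeq(\varepsilon+\eta)R$, and $\mu-\varepsilon=\kappa-1\le\eta$. This proves (2.7).

Let $Y=AX$ and $Y^+=AX^+$. Identity (2.8) is the sum of

$$\begin{aligned}2(X^+-X)^TQX^+&=\|X^+\|_Q^2-\|X\|_Q^2+\|X^+-X\|_Q^2,\\ \gamma\beta\|Y^+\|^2-2\Lambda^TY^+&=\tfrac1{\gamma\beta}(\|\Lambda^+\|^2-\|\Lambda\|^2),\\ 2\beta Y^TY^+-\gamma\beta\|Y^+\|^2&=\tfrac{\gamma\beta}2(\|Y\|^2-\|Y^+\|^2)-\|X^+-X\|_B^2+\eta\|X^++X\|_B^2.\qquad∎\end{aligned}$$

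The last line produces the factor $(2+\gamma)/4$ known from [10].

## 3. The ALM with Full Jacobian Decomposition and LQP Regularization

The iteration below is that of [15], written for the operator $f$. Only the admissible range of $r_i$ differs.

**Algorithm 1.**

**Step 0.** Take $\beta>0$, $\mu\in(0,1)$, $\gamma\in(0,2)$, numbers $r_i>0$ satisfying (1.6), and $w^0=(x^0,\lambda^0)\in\Re^n_{++}\times\Re^l$. Set $k=0$.

**Step 1.** For all $i$ in parallel, find $x_i^{k+1}\in\Re^{n_i}_{++}$ and $g_i^{k+1}\in f_i(x_i^{k+1})$ with

$$g_i^{k+1}-A_i^T[\lambda^k-\beta(Ax^k-b)]+\beta A_i^TA_i(x_i^{k+1}-x_i^k)+r_i\nabla_1d(x_i^{k+1},x_i^k)=0.$$

**Step 2.** Put $\lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b)$, increase $k$ by one and return to Step 1.

**Remark 3.1.** The operator in Step 1 is strongly monotone and has domain $\Re^{n_i}_{++}$. It is maximal by the sum theorem [18, Chapter 12], so it has exactly one zero. In the convex case, Algorithm 1 is (1.3).

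**Remark 3.2.** For $m=3$, $\gamma=1$ and $\mu=1/2$, the factor multiplying $\beta\|A_i\|^2$ is $4$ in (1.4) and less than $5/4$ in (1.6). As $\mu\to1$, the former tends to infinity while the latter stays below $\rho$. The constant $112$ has not been optimized, and most of the numerical gain comes from replacing $(m-1)/(1-\mu)$ by $\rho$. The factor $\kappa$ supplies the correct dependence on small $\mu$.

## 4. Convergence

For $k\ge1$, put $u^k=x^k-x^{k-1}$ and $v^k=(u^k)^2/x^k\ge0$. By (2.1), Step 1 reads

$$Qu^{k+1}+\beta A^T(Ax^k-b)-A^T\lambda^k=\mu Rv^{k+1}-g^{k+1}.\tag{4.1}$$

We first compare the iterates with a solution $w^*\in\Omega^*$. Take $g^*\in f(x^*)$ such that $g^*-A^T\lambda^*$ is nonnegative and orthogonal to $x^*$. Monotonicity gives

$$\pi_k:=(g^k-A^T\lambda^*)^T(x^k-x^*)\ge(g^*-A^T\lambda^*)^Tx^k\ge0 .$$

**Lemma 4.1.** *Let $\{w^k\}$ be generated by Algorithm 1 and let $w^*\in\Omega^*$. For all $k\ge0$,*

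$$\|w^{k+1}-w^*\|_H^2+2\pi_{k+1}+c\|w^{k+1}-w^k\|_H^2\le\|w^k-w^*\|_H^2+\|u^{k+1}\|_B^2,\tag{4.2}$$

$$\|u^{k+1}\|_B\le C\|w^k-w^*\|_H.\tag{4.3}$$

**Proof.** Use Lemma 2.2 with $W=w^k-w^*$ and $W^+=w^{k+1}-w^*$, and write $u=u^{k+1}$. By (4.1), $h=\mu Rv^{k+1}-(g^{k+1}-A^T\lambda^*)$. Since $v^{k+1}x^{k+1}=u^2$ and $v^{k+1}x^*\ge0$,

$$u^TQX^++(\beta AX-\Lambda)^TAX^+=h^TX^+\le\mu\|u\|_R^2-\pi_{k+1}.\tag{4.4}$$

Combining this with (2.8) and $Q-2\mu R\succeq(1-\mu)R$ gives

$$\|W^+\|_H^2+2\pi_{k+1}+(1-\mu)\|u\|_R^2+\eta\|X^++X\|_B^2\le\|W\|_H^2+\|u\|_B^2 .$$

As $2X^+=u+(X^++X)$, the bounds (2.7) yield

$$\|w^{k+1}-w^k\|_H^2=\|u\|_{H_x}^2+\gamma\beta\|AX^+\|^2\le C\big(\|u\|_R^2+\|X^++X\|_B^2\big).$$

This proves (4.2).

Now insert $X^+=X+u$ in (4.4). From $Q-\mu R\succeq R$ and (2.7) we get $\|u\|_R^2\le C\|W\|_H(\|W\|_H+\|u\|_R)$, which implies (4.3). ∎

Because of its last term, (4.2) is not a contraction inequality. We show that this term is summable by comparing each iterate with its two predecessors. Combining monotonicity inequalities at several lags is familiar from the control-theoretic analysis of algorithms [14]; Lemma 2.1 makes it work for the LQP term.

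For $k\ge1$, let

$$\begin{aligned}G_k&=(u^k)^TR\big[(\min\{x^{k-1}/x^k,4\}-1)u^k\big],\qquad q^k=(x^{k-1}-x^k-x^{k+1})_+,\\ S_k&=\|u^{k+1}-u^k\|_{K-B}^2+\eta\|u^{k+1}+u^k\|_B^2\ge0 .\end{aligned}$$

Put $s=\eta/(28\mu)$ and $\tau=s/(s+2)$, so that $\varepsilon=4\mu/(s+4)$. For $k\ge2$, define

$$E_k:=\|w^k-w^{k-1}\|_H^2+\mu(1-\tau)G_k+s\Big(\frac32\|w^k-w^{k-2}\|_H^2-\mu\|q^{k-1}\|_R^2\Big)+\frac12S_{k-1}.\tag{4.5}$$

**Lemma 4.2.** *Let $\{w^k\}$ be generated by Algorithm 1. For all $k\ge2$,*

$$c\|w^k-w^{k-1}\|_H^2\le E_k\le C\big(\|w^k-w^{k-1}\|_H^2+\|w^{k-1}-w^{k-2}\|_H^2\big),\tag{4.6}$$

$$E_{k+1}\le E_k-c\|u^{k+1}\|_B^2.\tag{4.7}$$

**Proof.** We have $-\|u^k\|_R^2\le G_k\le3\|u^k\|_R^2$ and $\mu(1-\tau)\le\varepsilon$. By (2.7), the first two terms of (4.5) therefore sum to at least $\frac{\eta}{\varepsilon+\eta}\|w^k-w^{k-1}\|_H^2$. The bracket in (4.5) is nonnegative, because $0\le q^{k-1}\le|x^k-x^{k-2}|$ and $H_x\succeq\mu R$. This gives the lower bound in (4.6). The upper bound follows from (2.7) and the triangle inequality.

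For $j\in\{1,2\}$, apply Lemma 2.2 to $W=w^k-w^{k-j}$ and $W^+=w^{k+1}-w^{k+1-j}$. By (4.1) and the monotonicity of $f$,

$$h^TX^+\le\mu(v^{k+1}-v^{k+1-j})^TR(x^{k+1}-x^{k+1-j}).$$

We estimate the right side by applying Lemma 2.1 to each coordinate of $(x^{k-2},x^{k-1},x^k,x^{k+1})$. Put

$$\zeta^k=u^{k+1}-u^{k-1},\qquad J_k=\Big\|\sqrt{x^{k-1}x^{k+1}}\Big(\frac{u^{k+1}}{x^{k+1}}-\frac{u^{k-1}}{x^{k-1}}\Big)\Big\|_R^2 .$$

For $j=2$, drop the last two terms of (2.8), which are nonnegative, and use (2.2):

$$\|w^{k+1}-w^{k-1}\|_H^2-\|w^k-w^{k-2}\|_H^2\le2\mu(\|\zeta^k\|_R^2-J_k).\tag{4.8}$$

For $j=1$, the last two terms of (2.8) equal $\varepsilon\|u^{k+1}-u^k\|_R^2+S_k$. Use $1-\tau$ times (2.3) plus $\tau$ times (2.4), with $\alpha=1/(s+2)$. Then $\tau/\alpha=s$ and

$$\delta:=\varepsilon-\mu(1-\tau+\tau\alpha)=\frac{\mu s^2}{(s+4)(s+2)^2}>0.$$

We obtain

$$\begin{aligned}&\|w^{k+1}-w^k\|_H^2-\|w^k-w^{k-1}\|_H^2+\delta\|u^{k+1}-u^k\|_R^2+S_k\\&\qquad\le\mu(1-\tau)(G_k-G_{k+1})+\mu s\big(3\|\zeta^k\|_R^2+3J_k+\|q^k\|_R^2\big).\end{aligned}\tag{4.9}$$

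Adding $3s/2$ times (4.8) to (4.9) cancels $J_k$ and gives

$$E_{k+1}-E_k\le-\delta\|u^{k+1}-u^k\|_R^2-\tfrac12(S_k+S_{k-1})+\mu s\big(6\|\zeta^k\|_R^2+\|q^{k-1}\|_R^2\big).$$

Since $\zeta^k=x^{k+1}+(x^{k-2}-x^{k-1}-x^k)$ and $x^{k+1}>0$, we have $q^{k-1}\le|\zeta^k|$. The last term is thus at most $7\mu s\|\zeta^k\|_R^2=\frac\eta4\|\zeta^k\|_R^2$. The two decompositions

$$\zeta^k=(u^{k+1}-u^k)+(u^k-u^{k-1})=(u^{k+1}+u^k)-(u^k+u^{k-1})$$

show that

$$\eta\kappa\|\zeta^k\|_R^2\le\|\zeta^k\|_{K-B}^2+\eta\|\zeta^k\|_B^2\le2(S_k+S_{k-1}).$$

Consequently,

$$E_{k+1}-E_k\le-\delta\|u^{k+1}-u^k\|_R^2-\frac{\kappa-1}{2\kappa}S_k .$$

Finally, $2\|u^{k+1}\|_B^2\le\|u^{k+1}-u^k\|_B^2+S_k/\eta$ and $B\preceq CR$. This proves (4.7). ∎

The main theorem now follows.

**Theorem 4.3.** *The sequence $\{w^k\}$ generated by Algorithm 1 converges to a point $w^\infty\in\Omega^*$. For every $w^*\in\Omega^*$,*

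$$\sup_{k\ge0}\|w^k-w^*\|_H^2+\sum_{k=1}^\infty\big(\pi_k+\|w^k-w^{k-1}\|_H^2\big)\le C\|w^0-w^*\|_H^2.\tag{4.10}$$

*Moreover, with a constant $C'$ depending only on $A$ and the parameters,*

$$e(w^k)\le C'\|w^k-w^{k-1}\|_H\qquad\forall k\ge1.\tag{4.11}$$

**Proof.** By (4.2) and (4.3) for $k=0,1$, both $\|w^1-w^0\|_H$ and $\|w^2-w^1\|_H$ are at most $C\|w^0-w^*\|_H$. Lemma 4.2 then gives

$$\sum_{k\ge1}\|u^k\|_B^2\le\|u^1\|_B^2+\|u^2\|_B^2+CE_2\le C\|w^0-w^*\|_H^2 .$$

Summing (4.2) yields (4.10).

By Step 2, $Ax^k-b=(\lambda^{k-1}-\lambda^k)/(\gamma\beta)$, and $Ax^{k-1}-b=Ax^k-b-Au^k$. Hence (4.1) expresses $g^k-A^T\lambda^k-\mu Rv^k$ as a fixed linear function of $w^k-w^{k-1}$. Also,

$$0\le\min\{x^k,\mu Rv^k\}\le\sqrt{x^k(\mu Rv^k)}=\sqrt\mu\,R^{1/2}|u^k| .$$

The minimum is 1-Lipschitz in its second argument, so (4.11) follows.

Thus $\{w^k\}$ is bounded and $e(w^k)\to0$. Let $w^{k_j}\to w^\infty$. Since $f$ is locally bounded and has a closed graph, $w^\infty\in\Omega^*$. Every tail of $\{w^k\}$ is itself generated by Algorithm 1, so (4.10) gives

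$$\sup_{k\ge k_j}\|w^k-w^\infty\|_H^2\le C\|w^{k_j}-w^\infty\|_H^2\to0.\qquad∎$$

## 5. Convergence Rate

Throughout this section, $\{w^k\}$ is generated by Algorithm 1 and $w^*\in\Omega^*$. In the convex case, the function

$$\Phi(x):=\theta(x)-\theta(x^*)-(\lambda^*)^T(Ax-b)$$

is convex and nonnegative on $\Re^n_+$, and $\Phi(x^k)\le\pi_k$ by the subgradient inequality.

### 5.1. A Worst-case $O(1/t)$ Convergence Rate in the Ergodic Sense

**Theorem 5.1.** *In the convex case, the average $\bar x^t=\frac1t\sum_{k=1}^tx^k$ satisfies, for $t\ge1$,*

$$0\le\Phi(\bar x^t)\le\frac Ct\|w^0-w^*\|_H^2,\qquad\|A\bar x^t-b\|\le\frac{C}{\sqrt\beta\,t}\|w^0-w^*\|_H .$$

*In particular, $|\theta(\bar x^t)-\theta(x^*)|=O(1/t)$.*

**Proof.** We have $\Phi(\bar x^t)\le\frac1t\sum_{k=1}^t\pi_k$ and $A\bar x^t-b=(\lambda^0-\lambda^t)/(\gamma\beta t)$. Now apply (4.10). ∎

### 5.2. A Worst-case $o(1/t)$ Convergence Rate in the Non-ergodic Sense

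The step from a summable monotone sequence to a rate is the one used in [5, 12]. Here the monotone sequence is $\{E_k\}$.

**Theorem 5.2.** *For all $t\ge1$,*

$$\|w^t-w^{t-1}\|_H^2\le\frac Ct\|w^0-w^*\|_H^2,\tag{5.1}$$

*where $C$ depends only on $\mu$ and $\gamma$. Moreover, $\|w^t-w^{t-1}\|_H^2=o(1/t)$ and $e(w^t)^2=o(1/t)$. In the convex case,*

$$|\theta(x^t)-\theta(x^*)|+\|Ax^t-b\|=o(1/\sqrt t).$$

**Proof.** By (4.6) and (4.10), $\sum_{k\ge2}E_k\le C\|w^0-w^*\|_H^2$. By (4.7), $\{E_k\}$ is nonincreasing. Hence $(t-1)E_t\le\sum_{k\ge2}E_k$ for $t\ge2$, and $\frac t2E_t\le\sum_{k\ge t/2}E_k\to0$ as $t\to\infty$. With (4.6) and (4.11), this proves the assertions on $w^t$. The case $t=1$ of (5.1) is contained in (4.10).

The iterates are bounded, and both $u^t$ and $Ax^t-b$ are $o(1/\sqrt t)$. Hence (4.4) gives $\pi_t=o(1/\sqrt t)$. The last assertion follows from $0\le\Phi(x^t)\le\pi_t$. ∎

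This removes the rank assumption and the smallness condition on $\mu$ from Theorems 5.3 and 5.4 of [15].

### 5.3. Linear Convergence

We use a natural-residual error bound of the type studied by Luo and Tseng [16].

**Assumption 1.** There is $\chi>0$ such that $\operatorname{dist}(w,\Omega^*)\le\chi\,e(w)$ for all $w\in\Omega$ near $w^\infty$.

**Lemma 5.3.** *Assumption 1 holds in each of the following cases.*

*(a) The graph of $f$ is a finite union of polyhedra. This includes convex piecewise linear-quadratic functions $\theta_i$.*

*(b) On $\Re^n_+$, the operator $f$ is single-valued, Lipschitz continuous and strongly monotone.*

**Proof.** Robinson's theorem [17] states the following. If the graph of a multifunction $\mathcal E$ is a finite union of polyhedra and $\mathcal E^{-1}(0)\ne\emptyset$, then there are $\chi,\sigma>0$ such that $\operatorname{dist}(w,\mathcal E^{-1}(0))\le\chi\|y\|$ whenever $y\in\mathcal E(w)$ and $\|y\|\le\sigma$.

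In case (a), this applies to the multifunction inside the norm in (2.6). After enlarging $\chi$, the bound holds on any given bounded set. For the statement on piecewise linear-quadratic functions, see [18, Proposition 12.30].

In case (b), all solutions have the same $x^*$. Let $w$ range over a bounded subset of $\Omega$, let $w^*$ be a nearest solution, and put $\varrho=\|w-w^*\|$. Set

$$y=f(x)-A^T\lambda,\qquad y^*=f(x^*)-A^T\lambda^*,\qquad p=\min\{x,y\}.$$

Each of the pairs $(x-p,y-p)$ and $(x^*,y^*)$ consists of orthogonal nonnegative vectors. Thus $(y-y^*-p)^T(x-x^*-p)\le0$, and

$$(f(x)-f(x^*))^T(x-x^*)\le p^T(y-y^*+x-x^*)+(\lambda-\lambda^*)^T(Ax-b)=O(e(w)\varrho).$$

So $\|x-x^*\|^2=O(e(w)\varrho)$. The strongly monotone affine operator $x\mapsto f(x^*)+x-x^*$ has the same solution set as $f$, and its residual at $w$ is at most $e(w)+O(\|x-x^*\|)$. By (a), $\varrho=O\big(e(w)+\sqrt{e(w)\varrho}\,\big)$, whence $\varrho=O(e(w))$. ∎

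**Theorem 5.4.** *Under Assumption 1, $\{w^k\}$ converges R-linearly to $w^\infty$.*

**Proof.** Let $\varrho_k$ be the $H$-distance from $w^k$ to $\Omega^*$. Apply Assumption 1, then (4.11), and then (5.1) to the tail starting at $w^k$. This gives a constant $\chi'$ such that

$$\varrho_{k+t}\le\chi'\varrho_k/\sqrt t$$

for all large $k$ and all $t\ge1$. Fix $t\ge4\chi'^2$. Then $\varrho_{k+t}\le\varrho_k/2$, so $\varrho_k\to0$ R-linearly. Applied to the same tail and a solution nearest to $w^k$, (4.10) gives $\|w^k-w^\infty\|_H\le C\varrho_k$. ∎

Case (b) corresponds to Assumptions 1 and 2 of [15]. Theorem 5.9 there gives a Q-linear rate under the further assumptions of an interior solution and full row rank. Neither is needed for the R-linear rate, and neither is strict complementarity.

## 6. Lower Bounds on the Proximal Coefficients

In this section, Steps 1 and 2 are run without condition (1.6), with $\beta=1$, $\|A_i\|=1$ and $r_i=r$. We say that $r$ *admits a cycle* if some solvable problem has a nonconstant periodic sequence of iterates. The cycle is called *convex* if the $f_i$ are subdifferentials of piecewise linear convex functions. It is called *monotone* if the $f_i$ are Lipschitz continuous and strongly monotone.

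We prescribe a symmetric orbit and then interpolate the problem data. This strategy was used for other methods by Goujaud, Dieuleveut and Taylor [7, 8].

On $\Re^N$, with indices modulo $N$, let $(Tz)_q=z_{q+1}$ and $\langle y,z\rangle=y^Tz/N$. For each nonzero frequency $\phi\in\frac{2\pi}N\mathbb Z$ modulo $2\pi$, choose $p=p(\phi)=p(-\phi)\in[0,1]$. Let $L$ be the real circulant matrix that annihilates constants and multiplies $(e^{\mathrm iq\phi})_q$ by

$$\psi(\phi)=((1+\mu)r+p)(1-e^{-\mathrm i\phi})+mp\Big(e^{-\mathrm i\phi}+\frac{\gamma}{e^{\mathrm i\phi}-1}\Big).$$

Explicitly,

$$\begin{aligned}\operatorname{Re}\psi&=((1+\mu)r-\rho p)(1-\cos\phi)+\tfrac{(2-\gamma)m}{4}\,p\,(1+\cos\phi),\\ \operatorname{Im}\psi&=((1+\mu)r-(m-1)p)\sin\phi-\tfrac{\gamma m}{2}\,p\cot\tfrac\phi2 .\end{aligned}\tag{6.1}$$

For a nonconstant $z\in\Re^N_{++}$, put

$$v=(z-T^{-1}z)^2/z,\qquad g=\mu rv-Lz,\qquad\Delta_j=\langle g,z-T^jz\rangle .$$

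**Lemma 6.1.** *(a) If $\Delta_j\ge0$ for all $j$, then every coefficient in $(0,r]$ admits a convex cycle.*

*(b) If $\Delta_j+\Delta_{-j}>0$ for $0<j<N$, then every coefficient in $(0,r]$ admits a monotone cycle.*

**Proof.** Multiplying $r$ and $p$ by a common factor in $(0,1]$ multiplies $g$ by that factor. So it is enough to treat $r$ itself.

Let $A_0$ be the symmetric circulant matrix with eigenvalue $1$ on constants and $\sqrt{p(\phi)}$ at frequency $\phi$. Let $\bar z$ be the constant vector with the same mean as $z$. Take $A_i=A_0$ and $b=m\bar z$, so that $x_i=\bar z$ is feasible. Define

$$x_i^k=T^kz,\qquad\lambda^k=-\gamma m\,T^k(I-T^{-1})^{-1}A_0(z-\bar z),$$

where the inverse acts on vectors of mean zero. This sequence satisfies Step 2. By the definition of $\psi$, it satisfies (4.1) with $g_i^k=T^kg$. It remains to find $f_i$ with $T^kg\in f_i(T^kz)$ for all $k$.

In case (a), take

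$$\theta_i(x)=\max\Big\{\|x\|_1-\|z\|_1,\ \max_k\,(T^kg)^T(x-T^kz)\Big\}.$$

At $T^kz$, all pieces are nonpositive and the $k$-th affine piece vanishes. Hence $T^kg\in\partial\theta_i(T^kz)$. The problem is solvable because $\theta_i$ is coercive.

In case (b), we have $\langle T^jg-g,T^jz-z\rangle=\Delta_j+\Delta_{-j}>0$. For small $\sigma>0$, the map $T^kz\mapsto T^k(z-\sigma g)$ therefore has a Lipschitz constant less than one. By Kirszbraun's theorem [13], it extends to a map $\Psi:\Re^N\to\Re^N$ with the same constant. Take $f_i=(I-\Psi)/\sigma$. This operator is Lipschitz continuous and strongly monotone, so the variational inequality on the nonempty feasible polyhedron has a solution with multipliers [6]. ∎

**Theorem 6.2.** *Let $m\ge2$ and $\gamma\in(0,2)$. There is $c=c(m,\gamma)>0$ such that, for all $\mu\in(0,1)$:*

*(a) every $r$ with $0<(1+\mu)r\le\rho(1+c\mu^3)$ admits a convex cycle;*

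*(b) every $r$ with $0<(1+\mu)r\le\rho(1+c\mu^2)$ admits a monotone cycle.*

**Proof.** The orbit is a slow oscillation with an alternating one superimposed. Let

$$Z(t)=1+a\cos t,\qquad Y(t)=a(1+\cos t-\sin t).$$

Let $a_1,a_2,a_3$ be the means over a period of $Y^2(Z-1)/Z$, $Y^2Z'/Z$ and $Y^4/Z^2$. Since $Y^2=a^2(2+2\cos t-2\sin t-\sin2t)$, both $a_1$ and $a_2$ equal $a^3+O(a^4)$, while $a_3=O(a^4)$. Fix $a\in(0,1/5)$ so small that $a_1>0$ and $a_3<a_2<a^2/8$.

Let $N$ be large and even, and put $\omega=2\pi/N$. Let $(1+\mu)r=\rho+\nu$ with $0\le\nu\le\omega$; in particular $\rho/2\le r\le\rho+1$. The estimates below refer to $\omega\to0$ and are uniform in $\mu$ and $\nu$. Define vectors by their $q$-th entries, with $t=q\omega$:

$$z^{(1)}=a\cos t,\qquad z^{(2)}=(-1)^q\sqrt\omega\,a,\qquad z^{(3)}=(-1)^q\sqrt\omega\,(Y(t)-a),$$

$$y^{(1)}=Z'(t),\qquad y^{(3)}=(-1)^q\sqrt\omega\,Y'(t).$$

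These five vectors are mutually orthogonal. Take

$$z=\mathbf 1+z^{(1)}+z^{(2)}+z^{(3)}=Z+(-1)^q\sqrt\omega\,Y>0 .$$

*The nonlinear term.* We have $z_q-z_{q-1}=2(-1)^q\sqrt\omega\,Y+\omega Z'+O(\omega^{3/2})$, and therefore

$$v_q=4\omega\frac{Y^2}{Z}+4(-1)^q\omega^{3/2}\Big(\frac{YZ'}{Z}-\frac{Y^3}{Z^2}\Big)+O(\omega^2).$$

For a smooth $2\pi$-periodic function $F$, the mean of $F(q\omega)$ tends to the mean of $F$. The mean of $(-1)^qF(q\omega)$ is $O(\omega)$, as one sees by pairing consecutive terms. Hence

$$\begin{gathered}\langle v,z^{(1)}\rangle=4\omega(a_1+o(1)),\qquad\langle v,y^{(1)}\rangle=4\omega(a_2+o(1)),\\ \langle v,z^{(2)}+z^{(3)}\rangle=4\omega^2(a_2-a_3+o(1)),\qquad|\langle v,z^{(3)}\rangle|+|\langle v,y^{(3)}\rangle|=O(\omega^2).\end{gathered}\tag{6.2}$$

*The linear term.* Take $p=1$ at all frequencies except $\pm\omega$, where $p=p_0$ is still to be chosen. Then

$$Lz=\operatorname{Re}\psi(\omega)z^{(1)}+\operatorname{Im}\psi(\omega)y^{(1)}+2\nu z^{(2)}+\operatorname{Re}\psi(\pi+\omega)z^{(3)}+\operatorname{Im}\psi(\pi+\omega)y^{(3)}.$$

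By (6.1), $\operatorname{Re}\psi(\pi+\omega)=O(\nu+\omega^2)$ and $\operatorname{Im}\psi(\pi+\omega)=O(\omega)$.

Put $\Gamma_i=\langle g,z^{(i)}\rangle$ and $\Theta_i=\langle g,y^{(i)}\rangle$. By (6.2), $\Gamma_3$ and $\Theta_3$ are $O(\omega^2)$. The sum $\Theta_1+\Theta_3$ is affine in $p_0$, with slope at least $\frac{\gamma ma^2}{4}\cot\frac\omega2$. At $p_0=0$ it equals

$$r\omega\big(4\mu a_2-(1+\mu)a^2/2+o(1)\big)<0 .$$

We can thus choose $p_0\in(0,1)$, with $p_0=O(\omega^2)$, such that $\Theta_1+\Theta_3=0$. Then $\operatorname{Re}\psi(\omega)=O(\omega^2)$, and

$$\begin{aligned}P_1&:=\Gamma_1-|\Gamma_3|=4\mu r\omega(a_1+o(1))+O(\omega^2),\\ P_2&:=\Gamma_2+\Gamma_3=4\mu r\omega^2(a_2-a_3+o(1))+O(\omega\nu+\omega^3).\end{aligned}$$

So there are $c_1,c_2\in(0,1)$, depending only on $m$ and $\gamma$, such that

$$P_1\ge c_2\mu\omega,\quad P_2\ge c_2\mu\omega^2\qquad\text{whenever }\ \omega\le c_1\mu\ \text{ and }\ \nu=c_1\mu\omega.\tag{6.3}$$

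*The interpolation conditions.* The shifts of $z$ are

$$T^jz=\mathbf 1+\cos(j\omega)z^{(1)}+\sin(j\omega)y^{(1)}+(-1)^j\big[z^{(2)}+\cos(j\omega)z^{(3)}+\sin(j\omega)y^{(3)}\big].$$

Using $\Theta_1=-\Theta_3$, we find

$$\Delta_j=(1-\cos j\omega)\big(\Gamma_1+(-1)^j\Gamma_3\big)+\big(1-(-1)^j\big)\big(P_2+\Theta_3\sin j\omega\big).$$

Under (6.3), $\Delta_j+\Delta_{-j}\ge2(1-\cos j\omega)P_1>0$ for $0<j<N$. Choose an even $N$ with $c_1\mu/2\le\omega\le c_1\mu$. Then $\nu\ge c_1^2\mu^2/2$, and Lemma 6.1(b) proves (b).

Under (6.3) we also have $\Delta_j\ge0$ for even $j$. For odd $j$,

$$\Delta_j\ge\tfrac12P_1\sin^2j\omega+2\Theta_3\sin j\omega+2P_2,$$

which is nonnegative if $\Theta_3^2\le P_1P_2$. Since $\Theta_3^2=O(\omega^4)$ and $P_1P_2\ge c_2^2\mu^2\omega^3$, this holds for $\omega\le c_3\mu^2$ with a suitable $c_3=c_3(m,\gamma)\in(0,c_1]$. Choose an even $N$ with $c_3\mu^2/2\le\omega\le c_3\mu^2$. Then $\nu\ge c_1c_3\mu^3/2$, and Lemma 6.1(a) proves (a). ∎

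Theorems 4.3 and 6.2, together with $(1+\mu)/\kappa=1+\varepsilon/\kappa\le1+112\mu^2/\eta$, prove (1.7). The last result concerns the limit $\gamma\to2$.

**Theorem 6.3.** *Let $m\ge2$, $\mu\in(0,1)$ and $0<r<m-1$. Then $r$ admits a monotone cycle for all $\gamma<2$ sufficiently close to $2$.*

**Proof.** Take $p\equiv1$ and $z_q=N-q$ for $0\le q<N$. The vector $z-T^{-1}z$ has entry $N-1$ at $q=0$ and entries $-1$ elsewhere. Hence $v_0=(N-1)^2/N$, and $v_q=1/(N-q)$ for $q>0$.

Let $0<j<N$. The vector $2z-T^jz-T^{-j}z$ has entry $N$ at $q=0$, and all its entries are at most $2N$ in absolute value. At $\gamma=2$, (6.1) gives $\operatorname{Re}\psi=\nu(1-\cos\phi)$ with $\nu=(1+\mu)r-(m-1)<\mu r$. Therefore

$$\begin{aligned}N(\Delta_j+\Delta_{-j})&=\mu r\,v^T(2z-T^jz-T^{-j}z)-\frac\nu2\|(T^j-I)(z-T^{-1}z)\|^2\\&\ge\mu r\big[(N-1)^2-2N(1+\log N)\big]-\nu N^2 .\end{aligned}$$

Fix $N$ so large that the right side is positive. The finitely many strict inequalities $\Delta_j+\Delta_{-j}>0$ persist for $\gamma$ near $2$, and Lemma 6.1(b) applies. ∎

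Since $\rho/\kappa<m-1$ for every $\gamma\in(0,2)$, it follows that $r_{\rm mon}\to m-1$ as $\gamma\to2$. In particular, for monotone problems and each fixed $\mu$, the best condition of the form (1.4) that is valid for all $\gamma\in(0,2)$ is exactly $r_i\ge(m-1)\beta\|A_i\|^2$.

## 7. Conclusions

The exact version of the Li–Yuan method converges under (1.6), a bound strictly below the optimal one for quadratic regularization. For fixed $m$ and $\gamma$, the smallest admissible normalized coefficient is $\frac{\rho}{1+\mu}(1+O(\mu^2))$ for convex programs and $\frac{\rho}{1+\mu}(1+\Theta(\mu^2))$ for monotone variational inequalities. Under (1.6), the ergodic and non-ergodic rates need no further assumption, and an error bound suffices for R-linear convergence.

Two questions are left open. For convex programs, the correction term in (1.7) is located only between the orders $\mu^3$ and $\mu^2$. The inexact version in [15] has not been treated here.
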